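\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}

\newcommand{\ot}{\widetilde{O}}
\newcommand{\Elo}{E_{\mathrm{lo}}}
\newcommand{\Ehi}{E_{\mathrm{hi}}}
\DeclareMathOperator{\MSF}{MSF}

\title{Randomized Constant-Round MST in the Congested Clique\\
with $\ot(\sqrt{mn})$ Messages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
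The main theorem of Pemmaraju and Sardeshmukh (FSTTCS 2016) says that a minimum
spanning tree (MST) of a connected graph with $n$ nodes and $m$ edges can be found
in the Congested Clique in $O(\log^* n)$ rounds with $\ot(\sqrt{mn})$ messages.
Its extension gives $O(\log^* n/\varepsilon)$ rounds and
$\ot(n^{1+\varepsilon}/\varepsilon)$ messages for $0<\varepsilon\le 1$.

We give a short, self-contained proof of both bounds, without the factor $\log^* n$.
As in their work, the nodes know each other's identifiers, weights have $O(\log n)$
bits, and the algorithm succeeds with high probability. The proof needs no earlier
distributed MST or connectivity algorithm, no distributed sorting and no
$\ell_0$-sampler. It also avoids a lemma of the original analysis to which we give
a counterexample.

There are two ingredients: (i) a deterministic filter for the edges that are among
the lightest at one of their ends, and (ii) recovery of the other relevant edges
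from power sums, taken over components of doubling size in a chain of random samples.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{Congested Clique}, $n$ nodes compute in synchronous rounds, and in each
round any node may send $O(\log n)$ bits to any other. The input is a graph on the
same nodes, each of which initially sees only its own edges. The model was introduced
to study the \emph{minimum spanning tree (MST)} problem, which Lotker et
al.~\cite{Lotker} solved in $O(\log\log n)$ rounds. Randomized algorithms lowered
this to $O(\log\log\log n)$~\cite{Hegeman}, $O(\log^* n)$~\cite{GP} and
$O(1)$~\cite{JN}, and Nowicki~\cite{Nowicki} reached $O(1)$ deterministically.

Pemmaraju and Sardeshmukh~\cite{PS} considered fast algorithms that send far fewer
messages than the graph has edges. Their main theorem gives $O(\log^* n)$ rounds and
$\ot(\sqrt{mn})$ messages,\footnote{$\ot$ suppresses factors polylogarithmic in $n$,
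and $\log$ is to base 2. Statements of~\cite{PS} and~\cite{Nowicki} are quoted from
the arXiv versions.} and its recursive form gives $O(\log^* n/\varepsilon)$ rounds and
$\ot(n^{1+\varepsilon}/\varepsilon)$ messages \cite[Theorems 2.2 and 2.3]{PS}.
Their argument rebuilds the algorithm of~\cite{GP} on new routing and sorting
protocols, the latter derived from Lenzen's~\cite{Lenzen}. It then finds candidate
edges using a simulation of Bor\r{u}vka's algorithm, $\ell_0$-samplers, coupon
collecting and aggregation trees.

\paragraph{Our Contributions.}
We obtain both results from one algorithm with an elementary analysis. Let $G$ be
connected with average degree $\Delta=2m/n$, and let $\log n\le k\le\sqrt n$. With
high probability, the algorithm finds the MST in $O(\lceil\log_k\Delta\rceil)$ rounds
with $\ot(nk)$ messages (Theorem~\ref{thm:main}). Suitable choices of $k$ give $O(1)$
rounds with $\ot(\sqrt{mn})$ messages, and $O(1/\varepsilon)$ rounds with
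$\ot(n^{1+\varepsilon})$ messages (Corollary~\ref{cor:main}). Beyond textbook facts,
the only result we use without proof is a tail bound for limited independence. All
communication is either direct or passes through a single relay. The proof also
closes a gap: the component-wise bound of \cite[Lemma 3.2]{PS} does not hold as
stated (see Section~\ref{sec:overview}).

\paragraph{An Application.}
Section~\ref{sec:low} is deterministic and independent of Sections~\ref{sec:mst}
and~\ref{sec:light}. With its parameter $s$ set to $n$, it is a short proof of
Nowicki's result that an MST can be computed deterministically in $O(1)$ rounds.
It does not pass through the usual reduction to many parallel connectivity instances.

\subsection{Technical Preliminaries}\label{sec:prelim}

\paragraph{The model.}
As in~\cite{PS}, all nodes know all identifiers, so we may take $V=\{1,\dots,n\}$.
The input $G=(V,E,w)$ is simple and connected, and weights have $O(\log n)$ bits.
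Breaking ties by identifiers, we assume that the weights are distinct integers in
$\{1,\dots,W\}$, where $W=n^{O(1)}$ is known. A \emph{word} has $O(\log n)$ bits,
enough for an edge, its weight and a few indices. A message carries one word, and
local computation is free. At the end, each node must know its incident MST edges.
``With high probability'' (w.h.p.)\ means with probability at least $1-1/n$. This
covers correctness as well as cost: our algorithm is Monte Carlo, as is that
of~\cite{PS}, whose samplers may miss an edge. We assume throughout that $n$ exceeds
a suitable constant.

\paragraph{Components and light edges.}
For $X\subseteq E$, let $\MSF(X)$ be the minimum spanning forest of $(V,X)$. For an
integer $0\le t\le W$, a \emph{$t$-component of $X$} is the node set of a connected
component of $(V,\{e\in X:w(e)\le t\})$. Components can only merge as $t$ or $X$
grows. By Kruskal's algorithm, $X$ and $\MSF(X)$ have the same $t$-components.

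\begin{definition}[Light edge]
An edge $e$ is \emph{$X$-light} if its ends lie in different $w(e)$-components of $X$.
\end{definition}

This is the notion of Karger, Klein and Tarjan~\cite{KKT}, except that we never count
an edge of $X$ as light. The \emph{cycle rule} says that deleting edges, each of which
is heaviest on some cycle, preserves the minimum spanning forest. Hence, if
$Y'\subseteq Y$ contains all $X$-light edges of $Y$, then
\begin{equation}\label{eq:cycle}
  \MSF(X\cup Y)=\MSF\bigl(\MSF(X)\cup Y'\bigr).
\end{equation}

\paragraph{Linear sketches.}
Fix a field $\mathbb F$ of characteristic 2 with $n^3W\le|\mathbb F|=n^{O(1)}$, and
identify the possible weighted edges with distinct nonzero elements of $\mathbb F$.
For a parameter $s$, the \emph{sketch} of an edge set $Y$ is the vector of power sums
\[
  \sigma(Y)=\sum_{e\in Y}\,(e,e^2,\dots,e^{2s})\in\mathbb F^{2s}.
\]
Then $\sigma(Y)+\sigma(Y')=\sigma(Y\triangle Y')$. By the Vandermonde determinant, a
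nonempty set of at most $2s$ edges has a nonzero sketch. So different sets of at most
$s$ edges have different sketches, and such a set can be \emph{decoded} from its
sketch. (This is syndrome decoding of a BCH code.)

\paragraph{Sampling with limited independence.}
Let $\lambda=O(\log n)$ be the least even integer with $2^\lambda\ge n^4W$. Let $1/p$
be a power of two with $1\le 1/p\le n^3$. To draw a \emph{$p$-sample} $H$ of an edge
set $E'$, choose a uniformly random polynomial $g$ of degree less than $\lambda$ over
$\mathbb F$, and keep each $e\in E'$ for which the first $\log(1/p)$ bits of $g(e)$
are zero. The edges are kept $\lambda$-wise independently, each with probability $p$,
and the \emph{seed} $g$ consists of $\lambda$ words.

\begin{theorem}[Bellare and Rompel~\cite{BR}]
Let $\lambda\ge4$ be even, and let $N$ be a sum of $\lambda$-wise independent random
variables with values in $[0,1]$. If $\mu=\mathbf E[N]$ and $\alpha>0$, then
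$\Pr(|N-\mu|>\alpha)\le 8\bigl((\lambda\mu+\lambda^2)/\alpha^2\bigr)^{\lambda/2}$.
\end{theorem}

Take $\alpha=\mu/2+4\lambda$, so that $\alpha^2\ge4(\lambda\mu+\lambda^2)$. For each
fixed $Y\subseteq E'$ we obtain, except with probability at most $8/(n^4W)$,
\begin{equation}\label{eq:tail}
  \tfrac12\,p|Y|-4\lambda\;\le\;|Y\cap H|\;\le\;\tfrac32\,p|Y|+4\lambda .
\end{equation}

\subsection{Algorithmic Overview}\label{sec:overview}

We keep the outer scheme of~\cite{PS}, which rests on~\cite{KKT}. Knowing the minimum
spanning forest of a sample, we find the light edges of a sample $k$ times as dense,
and we repeat until the sample is the whole graph. A node cannot afford to query all
its neighbors. So, again as in~\cite{PS}, the nodes of a component add up sketches of
their edges below a weight threshold. Internal edges cancel and outgoing edges remain.

The difficulty is that too many edges may remain. Let $F$ be the minimum spanning
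forest of a $p$-sample of $E$, and let $B$ be a component formed by Bor\r{u}vka's
algorithm on $F$. Consider the edges of $G$ that leave $B$ and are no heavier than
any edge of $F$ leaving $B$. Lemma~3.2 of~\cite{PS} asserts that w.h.p.\ every $B$ has
$O(p^{-1}\log^3 n)$ such edges. Its proof treats $B$ as fixed, although $B$ depends on
the sample. For a counterexample, attach $n/2$ leaves to one node $z$ of a clique on
$n/2$ nodes, make the pendant edges the lightest, and take $p=\Theta(n^{-1/2})$ as
in~\cite{PS}. After one Bor\r{u}vka phase, the component of $z$ contains exactly those
leaves whose edges were sampled. W.h.p.\ $\Omega(n)$ pendant edges are unsampled, and
all of them count against the claimed bound of $O(\sqrt n\log^3 n)$.

Two ideas overcome this difficulty and replace the remaining machinery.

\begin{description}
\item[Decoding in order of size.]
In the example, the offending edges are easy to find from their smaller side. We
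therefore decode small components first and subtract their edges from the sketches of
larger ones. What is left joins two large components. We add a fresh sample each time
the size doubles. If a large component is not merged with another large one by the
fresh sample, then few edges join it to the other large ones, and these edges can be
decoded (Section~\ref{sec:light}).

\item[Treating the first edges of each node separately.]
The decoding is sequential, so one node must see all the sketches, and it can receive
only $O(n)$ words in $O(1)$ rounds. This suffices if the sketched components have at
least $s$ nodes, which we ensure by first dealing with the $s-1$ lightest edges of
every node. Node $a$ collects the $a$-th edge of each node, unless that edge comes
earlier at its other end. An auxiliary set of $2n$ edges lets it discard all but
$O(n/a)$ of them. A second use of the same filter leaves $O(n)$ edges in total
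(Section~\ref{sec:low}).
\end{description}

\subsection{Related Work}

Cancellation in sums of node sketches, with fresh randomness for each merging phase,
is due to Ahn, Guha and McGregor~\cite{AGM}. Pettie and Ramachandran~\cite{PR}
analyzed MST sampling under limited independence. Nowicki~\cite{NowickiNCC} combined
the approach of~\cite{PS} with sparse recovery in the Node Congested Clique. Decoding
sparse neighborhoods and subtracting them from the other sketches is how Becker et
al.~\cite{Becker} and Montealegre and Todinca~\cite{MT} reconstruct graphs of bounded
degeneracy. What Section~\ref{sec:light} adds is a family of components on which such
peeling works for all weight thresholds at once.

The work closest to Section~\ref{sec:low} is~\cite{Nowicki}.
Lemma~\ref{lem:stars} is a weighted version of a marking rule of Jurdzi\'nski and
Nowicki~\cite{JN}, in the form given in \cite[Lemma 4.2]{Nowicki}. Nowicki combines
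that rule with sparsification over doubling size classes to compute \emph{unweighted}
spanning forests, and then applies the reduction of~\cite{Hegeman} from MST to
connectivity. Ordering the nodes by a weight instead of by degree lets us drop that
reduction. Discarding edges by local forest computations is the filtering technique
of~\cite{Lattanzi}; see also~\cite{Korhonen}.

One could also remove the factor $\log^* n$ by substituting a message-efficient
implementation of~\cite{JN} or~\cite{Nowicki} for~\cite{GP} in the scheme
of~\cite{PS}. Both algorithms use Lenzen's routing~\cite{Lenzen}, whose messages are
excluded from the communication bound in~\cite{Nowicki}, and neither addresses the
computation of light edges with $o(m)$ messages. Finally, the assumption that nodes
know their neighbors' identifiers cannot be dropped~\cite{Hegeman}.

\section{The MST Algorithm}\label{sec:mst}

This section proves the main theorem from three subroutines: gathering
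(Lemma~\ref{lem:gather}), \textsc{Light-Edges} (Theorem~\ref{thm:light}) and
\textsc{Low-MSF} (Theorem~\ref{thm:low}). Gathering delivers $O(n)$ words, wherever
they are held, to every node of a set $Q$ in $O(1)$ rounds with $O(n|Q|)$ messages.

\subsection{An algorithm using \texorpdfstring{$\ot(nk)$}{about nk} messages}

Node 1 first collects the degrees and announces $m$. So all nodes know $\Delta=2m/n$,
and $k$ may depend on $m$. Given $\log n\le k\le\sqrt n$, round $k$ up to a power of
two and set
\[
  L=\lceil\log n\rceil,\qquad s=16k\lambda L,\qquad R=\lceil\log_k\Delta\rceil+1 .
\]
The first $2sL=O(k\log^3n)\le n$ nodes are the \emph{helpers}.

\begin{definition}[Rank]
Each node lists its edges by increasing weight, in positions $1,2,\dots$\,. The
\emph{rank} of an edge is the smaller of its two positions. An edge is \emph{low} if
its rank is less than $s$, and \emph{high} otherwise. We write $\Elo$ and $\Ehi$ for
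the sets of low and high edges.
\end{definition}

For $0\le r\le R$ and $1\le i\le L$, let $H_{r,i}$ be a $k^{r-R}$-sample of $\Ehi$,
with all seeds independent. (These rates are allowed, since
$k^R\le\Delta k^2\le n^3$.) Let $S_r=H_{r,1}\cup\dots\cup H_{r,L}$. We add the
samples to the low edges one at a time:
\[
  X_{0,0}=\Elo,\qquad X_{r,i}=X_{r,i-1}\cup H_{r,i},\qquad X_{r+1,0}=X_{r,L}.
\]
The last samples have rate 1, so $X_{R,L}=E$. In Algorithm~\ref{alg:mst} the helpers
compute the minimum spanning forests of all these sets.

\begin{algorithm}[H]
\caption{\textsc{MST}}\label{alg:mst}
\begin{algorithmic}[1]
\Require A connected weighted graph $G$ and the parameter $k$.
\Ensure Each node knows its incident MST edges.
\State Node 1 draws all seeds, and they are gathered at every node.
\State Run \textsc{Low-MSF}, and gather $F_{0,0}=\MSF(\Elo)$ at every helper.
\For{$r=0,\dots,R$}
  \State If $r=0$, gather $D=S_0$ at every helper.
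  \State If $r>0$, let $D\gets\textsc{Light-Edges}(F_{r-1,1},\dots,F_{r-1,L};\,S_r)$.
  \State $F_{r,i}\gets\MSF\bigl(F_{r,0}\cup(D\cap(H_{r,1}\cup\dots\cup H_{r,i}))\bigr)$
         for $i=1,\dots,L$.
  \State $F_{r+1,0}\gets F_{r,L}$.
\EndFor
\State Node 1 roots $F_{R,L}$ and tells each node its parent, which that node notifies.
\end{algorithmic}
\end{algorithm}

After Step 2, each node knows which of its edges are high, and hence which samples
contain them. Likewise, a helper can tell from the seeds which samples contain a given
edge of $D$, so Steps 6 and 7 are local.

\begin{table}[H]
\caption{Cost of one execution of each step of Algorithm~\ref{alg:mst}.}\label{tab:cost}
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Step}&\textbf{Rounds}&\textbf{Messages}&\textbf{Reason}\\\hline
1&$O(1)$&$O(n\log^3n)$&Lemma~\ref{lem:gather}, with $(R+1)L\lambda=O(\log^3n)$ words\\
2&$O(1)$&$O(nsL)$&Theorem~\ref{thm:low} and Lemma~\ref{lem:gather}\\
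4&$O(1)$&$O(nsL)$&Lemma~\ref{lem:gather}, provided $|S_0|\le n$\\
5&$O(1)$&$O(nsL)$&Theorem~\ref{thm:light}\\
8&$2$&$O(n)$&Direct messages\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $G$ be connected, let $\log n\le k\le\sqrt n$, and put
$\tau=\lceil\log_k(2m/n)\rceil$. W.h.p., Algorithm~\ref{alg:mst} computes the MST of
$G$ in $O(\tau)$ rounds with $O(\tau\,nk\log^3n)$ messages.
\end{theorem}

\begin{proof}
Since $k\ge L$, we have $k^{-R}m\le m/(\Delta L)=n/(2L)$. Applying \eqref{eq:tail} to
$\Ehi$ and each $H_{0,i}$ gives $|S_0|\le 3n/4+4\lambda L\le n$, except with
probability at most $n^{-2}$. For each $r\ge1$, the event in Theorem~\ref{thm:light}
also fails with probability at most $n^{-2}$. W.h.p.\ none of these $R+1$ failures
occurs.

We then have $F_{r,i}=\MSF(X_{r,i})$ for all $r$ and $i$, by induction on $r$. Indeed,
in iteration $r$ the set $D\subseteq S_r$ contains every $X_{r,0}$-light edge of
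$S_r$. This is trivial for $r=0$ and follows from Theorem~\ref{thm:light} for $r>0$.
So Step 6 is correct by \eqref{eq:cycle}. In particular, $F_{R,L}=\MSF(E)$. The costs
follow from Table~\ref{tab:cost}, as $R\le\tau+1$ and $sL=O(k\log^3n)$.
\end{proof}

\subsection{Trading rounds for messages}

\begin{corollary}\label{cor:main}
The MST of a connected graph can be computed w.h.p.
\begin{enumerate}
\item[(i)] in $O(1)$ rounds with $\ot(\sqrt{mn})$ messages;
\item[(ii)] in $O(1/\varepsilon)$ rounds with $\ot(n^{1+\varepsilon})$ messages, for
any $0<\varepsilon\le1$, which may depend on $n$;
\item[(iii)] in $O(\log n/\log\log n)$ rounds with $\ot(n)$ messages.
\end{enumerate}
\end{corollary}

\begin{proof}
We always have $\tau=O(\log n)$, so Theorem~\ref{thm:main} gives $\ot(nk)$ messages.
For (i), take $k=\max\{\log n,\sqrt\Delta\}$. Then $\tau\le2$, and
$nk\le\sqrt{2mn}\,\log n$ because $\Delta\ge1$. For (ii), take
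$k=\max\{\log n,n^{\varepsilon/2}\}$, so that $\tau\le\lceil2/\varepsilon\rceil$.
For (iii), take $k=\log n$.
\end{proof}

\section{Computing the Light Edges}\label{sec:light}

Fix an iteration $r\ge1$, and abbreviate $X_i=X_{r-1,i}$, $H_i=H_{r-1,i}$, $S=S_r$ and
$p=k^{r-1-R}$. Thus $X_0\supseteq\Elo$ and $X_i=X_{i-1}\cup H_i$. Each $H_i$ is a
$p$-sample of $\Ehi$, and $S$ is a union of $L$ further samples of rate $kp$. The
helpers know the forests $\MSF(X_i)$, and they must find the $X_L$-light edges of $S$.
Put $s_i=2^is$.

\begin{definition}[Cluster]
Let $1\le i\le L$. Consider the sets $B$ with $s_{i-1}\le|B|<s_i$ that are
$t$-components of $X_i$ for some $t$. Those that are maximal under inclusion are the
\emph{clusters of level $i$}. For such a cluster, $t_B$ is the largest $t\le W$ for
which $B$ is a $t$-component of $X_i$, and $\partial B$ is the set of high edges of
weight at most $t_B$ with exactly one end in $B$.
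\end{definition}

A cluster is always taken together with its level. Two components of $X_i$, at any
two thresholds, are nested or disjoint, so the clusters of one level are disjoint.
Every helper can compute all clusters and their thresholds from the forests. Let $C_i$
be the union of $\partial B$ over all clusters of level at most $i$, with
$C_0=\emptyset$. We index the helpers by the pairs $(i,c)$ with $1\le i\le L$ and
$1\le c\le2s$.

\begin{algorithm}[H]
\caption{\textsc{Light-Edges}}\label{alg:light}
\begin{algorithmic}[1]
\Require The helpers know $\MSF(X_1),\dots,\MSF(X_L)$. Each node knows its edges in $S$.
\Ensure Every helper knows $S\cap C_L$.
\State Helper $(i,c)$ sends $t_B$ to each node of each cluster $B$ of level $i$.
\State The node replies with the sum of $e^c$ over its edges $e\in S$ with $w(e)\le t_B$.
\State The helper adds the replies from $B$, obtaining coordinate $c$ of
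       $\sigma(S\cap\partial B)$.
\State All these sums, labeled by $(i,c,\min B)$, are gathered at every helper.
\For{$i=1,\dots,L$, locally at every helper,}
  \State For each cluster $B$ of level $i$, decode
         $\sigma(S\cap\partial B)+\sigma(S\cap C_{i-1}\cap\partial B)$.
  \State Add the decoded edges to $S\cap C_{i-1}$ to obtain $S\cap C_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The first lemma shows that no light edge is missed, and the second that Step 6 succeeds.

\begin{lemma}\label{lem:cover}
Let $0\le i\le L$, and let $e\notin C_i$ be a high edge that is $X_i$-light. Then each
end of $e$ lies in a $w(e)$-component of $X_i$ with at least $s_i$ nodes. In
particular, as $s_L>n$, every $X_L$-light high edge belongs to $C_L$.
\end{lemma}

\begin{proof}
We use induction on $i$. At each end of a high edge $e$, the first $s-1$ edges are low
and lighter than $e$. This proves the case $i=0$.

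Let $i\ge1$, and let $A\ne A'$ be the $w(e)$-components of $X_i$ containing the ends
of $e$. The edge $e$ is also $X_{i-1}$-light and is not in $C_{i-1}$, so
$|A|,|A'|\ge s_{i-1}$ by induction. Suppose that $|A|<s_i$. Then $A$ is contained in a
cluster $B$ of level $i$. We have $t_B\ge w(e)$: by definition if $B=A$, and otherwise
because components grow with the threshold. So $B$ is a union of $w(e)$-components of
$X_i$. As $|B|<2s_{i-1}$, it cannot also contain $A'$. Hence
$e\in\partial B\subseteq C_i$, a contradiction. The same argument applies to $A'$.
\end{proof}

\begin{lemma}\label{lem:sparse}
With probability at least $1-n^{-2}$, every cluster $B$ of every level $i$ satisfies
$|(S\cap\partial B)\setminus C_{i-1}|\le s$.
\end{lemma}

\begin{proof}
For $1\le i\le L$ and $1\le t\le W$, call a $t$-component of $X_{i-1}$ \emph{large} if
it has at least $s_{i-1}$ nodes. For such a component $A$, let $Y(i,t,A)$ be the set
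of high edges of weight at most $t$ that join $A$ to another large $t$-component of
$X_{i-1}$. For a given $i$ there are at most $nW$ such sets. They are determined by
$X_{i-1}$, which is independent of $H_i$ and of the $L$ samples forming $S$. Condition
on $X_{i-1}$, and apply \eqref{eq:tail} to each of these sets and each of these $L+1$
samples. Summed over $i$, the probability of any failure is at most
$8L(L+1)/n^3\le n^{-2}$. Assume that there is none.

Let $B$ be a cluster of level $i$ with $\partial B\not\subseteq C_{i-1}$, and let
$t=t_B$. Any $e\in\partial B\setminus C_{i-1}$ has weight at most $t$ and joins
different $t$-components of $X_i$, so it is $X_{i-1}$-light. By Lemma~\ref{lem:cover},
both its ends lie in large $t$-components of $X_{i-1}$. Now $B$ is a union of
$t$-components of $X_{i-1}$, and since $|B|<2s_{i-1}$, only one of them, say $A$, is
large. Therefore
\[
  \partial B\setminus C_{i-1}\subseteq Y:=Y(i,t,A).
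\]
An edge of $Y\cap H_i$ would bring a second large component into $B$, so
$Y\cap H_i=\emptyset$. The lower bound in \eqref{eq:tail} now gives $p|Y|\le8\lambda$.
The upper bound, for the $L$ samples of rate $kp$, gives
$|Y\cap S|\le L(12k\lambda+4\lambda)\le s$.
\end{proof}

\begin{theorem}\label{thm:light}
Given the forests $\MSF(X_i)$, Algorithm \textsc{Light-Edges} takes $O(1)$ rounds and
$O(nsL)$ messages. On an event of probability at least $1-n^{-2}$ that depends only on
the samples, it gives every helper a subset of $S$ containing all $X_L$-light edges
of $S$.
\end{theorem}

\begin{proof}
In Step 3, an edge with both ends in $B$ contributes twice or not at all, so the sums
are as claimed. Suppose that $S\cap C_{i-1}$ is known. The vector in Step 6 is then the
sketch of $(S\cap\partial B)\setminus C_{i-1}$. On the event of Lemma~\ref{lem:sparse},
this set has at most $s$ edges and is decoded correctly. By induction the helpers
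obtain $S\cap C_L$, which suffices by Lemma~\ref{lem:cover}.

The clusters of a level are disjoint, so in Steps 1 and 2 each helper sends at most one
word to each node and receives at most one back. This takes two rounds and $O(nsL)$
messages. Level $i$ has at most $n/s_{i-1}$ clusters, so Step 4 gathers at most
$\sum_{i\ge1}2s\cdot n/(2^{i-1}s)=4n$ words. By Lemma~\ref{lem:gather}, this takes
$O(1)$ rounds and $O(nsL)$ messages.
\end{proof}

\section{A Deterministic Algorithm for the Low Edges}\label{sec:low}

It remains to describe gathering and to compute $\MSF(\Elo)$. In this section $s$ may
be any integer with $2\le s\le n$.

\subsection{Routing Subroutine}

We need only the standard scatter-and-gather step (compare \cite{DLP,PS}).

\begin{lemma}[Gathering]\label{lem:gather}
Let $\emptyset\ne Q\subseteq P\subseteq V$ be known sets, and let the nodes of $P$ hold
$x=O(n)$ words in total. Every node of $Q$ can learn all of them in $O(1)$ rounds with
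$O(|P|+x|Q|)$ messages, using only links that have an end in $P$.
\end{lemma}

\begin{proof}
Each node of $P$ reports its number of words to the first node of $Q$, which replies
with a prefix sum. This numbers the words $1,\dots,x$. Word $j$ is sent to node
$1+(j\bmod n)$, which forwards it to all of $Q$. No node relays more than
$\lceil x/n\rceil$ words.
\end{proof}

Unless stated otherwise, $P=V$. Instances with disjoint sets $P$ can run together in
$O(1)$ rounds, because a link serves at most two of them.

\subsection{Filtering Subroutine}

A \emph{scale} is a number $q\in\{1,2,4,\dots\}$ with $2q<s$. For each scale we build a
set of at most $2n$ edges which shows that the ends of any edge of rank at least $2q$
already lie in components of at least $q$ nodes. The rule is adapted
from~\cite{JN,Nowicki}.

\begin{lemma}\label{lem:stars}
In $O(1)$ rounds and with $O(ns)$ messages, each node can mark at most two incident low
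edges per scale, so that the set $Z_q$ of edges marked at scale $q$ has the following
property. If $e$ has rank at least $2q$, then each end of $e$ lies in a
$(w(e)-1)$-component of $Z_q$ with at least $q$ nodes.
\end{lemma}

\begin{proof}
Fix $q$. For a node $v$ of degree at least $2q$, let $\theta(v)$ be the weight of its
edge in position $2q-1$. Such a node sends the \emph{offer} $(\theta(v),v)$ along its
$q$ edges in positions $q,\dots,2q-1$, all of which are low. A node that receives
offers accepts the lexicographically smallest, marks the edge on which it came, and
rejects the others. A node with a rejected offer marks the edge of one such offer. A
node uses different edges for its offers at different scales, so all scales run
together within the stated cost.

We claim that the $\theta(v)$-component of $Z_q$ containing $v$ has at least $q$ nodes,
and use induction on $(\theta(v),v)$. If all offers of $v$ are accepted, its $q$ marked
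edges prove the claim. Otherwise $v$ marks an edge $vu$, where $u$ has accepted a
smaller offer $(\theta(v'),v')$ and marked $uv'$. We have $w(vu)\le\theta(v)$ and
$w(uv')\le\theta(v')\le\theta(v)$. So the $\theta(v)$-component of $v$ contains the
$\theta(v')$-component of $v'$, and the claim follows.

Finally, if $e$ has rank at least $2q$, then each end $v$ of $e$ has degree at least
$2q$ and satisfies $\theta(v)\le w(e)-1$.
\end{proof}

Define the \emph{filter} of scale $q$ by $f_q(Y)=Y\cap\MSF(Y\cup Z_q)$.

\begin{lemma}\label{lem:filter}
Let $Y$ be a set of low edges of rank at least $2q$. Then $f_q(Y)$ contains
$Y\cap\MSF(\Elo)$, and $|f_q(Y)|\le n/q$.
\end{lemma}

\begin{proof}
A discarded edge is heaviest on a cycle of low edges, which gives the first claim. For
the second, run Kruskal's algorithm on $Y\cup Z_q$ and track $\sum_A\min\{|A|,q\}$,
summed over the current components $A$. This quantity starts at $n$, stays positive and
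never increases. By Lemma~\ref{lem:stars}, each accepted edge of $Y$ merges two
components of at least $q$ nodes, and so lowers it by $q$.
\end{proof}

Let $E_a$ be the set of edges of rank $a$. The \emph{team} of scale $q$ is the node set
$P_q=\{a:2q\le a<\min\{4q,s\}\}$. The teams partition $\{2,\dots,s-1\}$.

\begin{algorithm}[H]
\caption{\textsc{Low-MSF}}\label{alg:low}
\begin{algorithmic}[1]
\Require The graph $G$ and the parameter $s$.
\Ensure Each node knows which of its edges are low, and node 1 knows $\MSF(\Elo)$.
\State For all $a<s$, each node sends the number $a$ along its edge in position $a$,
       if any.
\State For all $a<s$, each node sends that edge to node $a$ if its rank is $a$.
\State Build the sets $Z_q$. Each node sends its marks of scale $q$ to every node of $P_q$.
\State For each $q$, gather $Y_q=\bigcup_{a\in P_q}f_q(E_a)$ at node $2q$, using $P=P_q$.
\State Gather the sets $f_q(Y_q)$ at node 1, which computes
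       $\MSF\bigl(E_1\cup\bigcup_q f_q(Y_q)\bigr)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:low}
For $2\le s\le n$, Algorithm \textsc{Low-MSF} is deterministic and takes $O(1)$ rounds
and $O(ns)$ messages. Afterwards each node knows which of its edges are low, and node 1
knows $\MSF(\Elo)$.
\end{theorem}

\begin{proof}
In Step 1, exactly the low edges carry a message, and both ends of each low edge learn
its rank. After Step 2, node $a$ knows $E_a$, and after Step 3 the team $P_q$ knows
$Z_q$. These steps put $O(1)$ words on each link and use $O(ns)$ messages.

By Lemma~\ref{lem:filter}, $|Y_q|\le 2q\cdot n/q=2n$ for each $q$, and
$\sum_q|f_q(Y_q)|\le\sum_q n/q\le2n$. The teams are disjoint, so by
Lemma~\ref{lem:gather} Steps 4 and 5 take $O(1)$ rounds and $O(n\log s)$ messages. No
filter discards an edge of $\MSF(\Elo)$. Node 1 thus holds a subset of $\Elo$ that
contains $\MSF(\Elo)$, and its output is correct.
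\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For $s=n$ every edge is low, so
Theorem~\ref{thm:low}, followed by Step 8 of Algorithm~\ref{alg:mst}, is a
deterministic constant-round MST algorithm.

\end{document}
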